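\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The largest attainable improvement under Brown's loss in regular scale mixtures of normal distributions with unknown location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a scale mixture of normal distributions with unknown $p$-dimensional location and $n$ residual degrees of freedom, we ask by how much the risk of the usual estimator of the entropy can be lowered at one parameter point without being raised anywhere. The loss is quadratic, which is Brown's loss for the scale parameter, and the mixing distribution is fixed and known. Let $s^2\sim 2p/\{n(n+p)\}$. Estimators obtained by reduction to the normal model gain $O(s)$. Under conditions on the density and the characteristic function $\phi$ of the logarithm of the mixing variable, we prove a bound valid for all estimators, and we construct estimators attaining its order for large $n$. When $\phi'$ decays like $|\omega|^{-\beta}$, $\beta\ge1$, the largest gain has order $s^{2\beta/(2\beta+1)}$, which is $s^{2/3}$ for the slash distribution. For the multivariate $t$ distribution with $\nu$ degrees of freedom the order is $s\ln(1/s)$. If $n,p\to\infty$ with $\ln p=o(\sqrt n)$, the exact constant for the $t$ distribution is $\Psi'(\nu/2)/\pi^2$, where $\Psi$ is the digamma function.
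\end{abstract}

{\footnotesize\noindent{\bf Keywords:} decision theory, entropy, Brown's loss, scale mixture model, risk lower bound, information inequality, deconvolution}

\section{Introduction}

Since \citet{Stein} it has been known that the sample mean can be used to lower the risk of the best equivariant estimator of a normal variance. \citet{Brown}, \citet{BZ}, \citet{Straw} and \citet{Kubo} turned this observation into general methods. The size of the gain in the normal model was studied by \citet{Rukhin87,Rukhin92}.

For scale mixtures, dominance has mainly been obtained by transferring estimators from the normal model; see \citet{PK} and \citet{MS}. \citet{K} has recently unified this transfer. For a family of losses that includes Brown's loss $\ln^2(\delta/\sigma)$, the estimators satisfying his Kubokawa-type conditions are constant multiples of improved estimators in the degenerate (unmixed) model. Their logarithms give improved estimators of the entropy. These results do not say how much improvement is possible, or whether the transfer captures it. We study both questions.

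The model is the following. Given $\tau$, the statistics $S$ and $T$ are independent, with
\begin{equation}\label{model}
S\sim\sigma\rho(\tau)\chi^2_n,\qquad T\sim N_p\big(\mu,\sigma\rho(\tau)I_p\big).
\end{equation}
Here $\mu\in\mathbb R^p$ and $\sigma>0$ are unknown. The distribution of $Z=\ln\rho(\tau)$ is known, does not depend on $(n,p)$, and has variance $v\in(0,\infty)$. Absorbing a known factor in $\sigma$, we take $EZ=0$. The Shannon and R\'enyi entropies of $S$ differ from $\ln\sigma$ by known constants, so we estimate $\ln\sigma$ under quadratic loss. This is the same problem as estimating $\sigma$ under Brown's loss.

The usual estimator is $\zeta_0=\ln S-c_n$, where $c_n=E\ln\chi^2_n$. Its risk is $R_0=v+\Psi'(n/2)$, where $\Psi$ is the digamma function. The \emph{gain} of an estimator $\zeta=\zeta(S,T)$ is
\[
\Delta(\mu,\sigma)=R_0-E(\zeta-\ln\sigma)^2,
\]
and we call $\zeta$ \emph{improved} if $\Delta\ge0$ everywhere. Put
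\[
\Gamma_{n,p}=\sup\{\Delta(\mu,\sigma):\zeta\text{ improved}\},\qquad s^2=\Psi'(n/2)-\Psi'\big((n+p)/2\big).
\]
No equivariance is required of $\zeta$. Hence, by invariance of the problem, $\Gamma_{n,p}$ does not depend on $(\mu,\sigma)$, and $R_0-\Gamma_{n,p}$ is the infimum of the risks of improved estimators at any prescribed point. The number $s$ has order $1/n$ for fixed $p$, and order $n^{-1/2}$ for $p\asymp n$.

Theorem \ref{red} shows that an estimator which is improved in the degenerate model gains only $O(s)$ in \eqref{model}, however it was constructed. This covers all the estimators of \citet{K} for this model and loss. Theorems \ref{lower} and \ref{attain} determine the order of $\Gamma_{n,p}$ for large $n$, uniformly in $p$, under the regularity conditions on $Z$ listed in Section \ref{slower}. The order depends on the smoothness of the density of $Z$, and under these conditions it is always larger than $s$. For the slash distribution it is $s^{2/3}$, and every exponent in $[2/3,1)$ occurs for some mixing distribution. For the multivariate $t$ distribution with $\nu$ degrees of freedom it is $s\ln(1/s)$. Here the two theorems also give the constant:
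\begin{equation}\label{exact}
\Gamma_{n,p}\sim\frac{\Psi'(\nu/2)}{\pi^2}\,s\ln\frac1s\qquad\text{as }n,p\to\infty\text{ with }\ln p=o(\sqrt n).
\end{equation}
The estimators that attain these bounds have the familiar form $\ln\{\varphi(W)S\}$, $W=\|T\|^2/S$. They depend on the mixing distribution through more than a constant factor.

Questions of this type were studied for a normal mean by \citet{Bickel} and \citet{Hansen}. We know of no earlier answer for scale mixtures. Several of our tools are classical. The use of the information inequality as a differential inequality for the bias is due to \citet{HL}. Conditioning on $\tau$ to split the gain into a normal part and a covariance is as in \citet[Theorem 3.1]{MS}. The normal limit for $n,p\to\infty$ appears in \citet{Rukhin92}. Deconvolution kernels, and the distinction between polynomial and exponential decay, come from density deconvolution \citep{Fan}. The constant in \eqref{exact} rests on the extremal property of Fej\'er's kernel \citep[cf.][]{BK}.

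In short, in the models treated here the reduction to the degenerate model gives up an unbounded factor of the attainable pointwise gain.

\section{Estimators obtained from the degenerate model}

From $x^{-2}\le-\Psi''(x)\le x^{-2}+2x^{-3}$ and $x^{-1}\le\Psi'(x)\le x^{-1}+x^{-2}$ we get $s^2\sim2p/\{n(n+p)\}$ as $n\to\infty$, uniformly in $p$, and
\begin{equation}\label{s}
\frac1{n^2}\le\frac{2p}{n(n+p)}\le s^2\le\Psi'(n/2)\le\frac6n,\qquad
\bar s^2:=\Psi'(n/2)-\frac2{n+p}\le\Big(1+\frac2p\Big)s^2 .
\end{equation}

Fix an estimator $\zeta$, a point $\mu_0$ and a number $r\ge0$, and average over $\mu\sim N_p(\mu_0,r^2I_p)$. For $r=0$ this just means $\mu=\mu_0$. Let $B(y)$ and $R_1(y)$ be the averaged bias and risk of $\zeta$ in the degenerate model $\rho\equiv1$, at $\sigma=e^y$. Conditioning on $Z$ shows that the averaged gain in \eqref{model}, at $\sigma=e^\theta$, is
\begin{equation}\label{split}
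\bar\Delta(\theta)=\Psi'(n/2)-ER_1(\theta+Z)+h(\theta),\qquad h(\theta)=-2E\{ZB(\theta+Z)\}.
\end{equation}

\begin{lem}\label{info}
Let $R_1$ be locally integrable, and set
\[
I(y)=\frac n2+\frac p2(1+r^2e^{-y})^{-2},\qquad \Sigma(y)=\Psi'(n/2)-\frac1{I(y)}\in[0,\bar s^2].
\]
Then $B$ is locally absolutely continuous and, almost everywhere,
\[
\Psi'(n/2)-R_1\le\Sigma-2B'/I-B'^2/I-B^2 .
\]
\end{lem}

\begin{proof}
After averaging, $S\sim e^y\chi^2_n$ and $T\sim N_p(\mu_0,(e^y+r^2)I_p)$ are independent. Their joint density $p_y$ is smooth in $y$, with Fisher information $I(y)$. The bound $\int|\zeta\,\partial_yp_y|\le(I\,E\zeta^2)^{1/2}$ is locally integrable in $y$. By Fubini's theorem, $B$ is locally absolutely continuous and $1+B'=\int\zeta\,\partial_yp_y$ almost everywhere. The Cauchy--Schwarz inequality gives $R_1\ge B^2+(1+B')^2/I$, which is the assertion.
\end{proof}

\begin{thm}\label{red}\textit{(the reduction to the degenerate model)}
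If $\zeta$ is improved in the degenerate model, then its gain in \eqref{model} is everywhere at most $(6+2\sqrt3\,E|Z|)\,s$.
\end{thm}

\begin{proof}
Take $r=0$, so that $I$ is constant. Lemma \ref{info} gives $B'\le-\frac I2(B^2-\bar s^2)$. If $B(y_0)>\bar s$, this forces $B$ to become infinite at a finite point to the left of $y_0$. If $B(y_0)<-\bar s$, the same happens to the right. Hence $|B|\le\bar s\le\sqrt3\,s$. Now use \eqref{split} and $\Psi'(n/2)\le6s$.
\end{proof}

\begin{rem}
Under Brown's loss, the normalization $EZ=0$ makes the multiplier $c_\tau$ of \citet{K} equal to one. By his Theorem 2.5, Theorem \ref{red} applies to the logarithm of every estimator given by his Theorem 2.1 for this model and loss. The Stein-type and Brewster and Zidek-type estimators are among them.
\end{rem}

\section{A lower bound for the risk of improved estimators}\label{slower}

Write $\hat f(\omega)=\int e^{i\omega x}f(x)\,dx$ and $\phi(\omega)=Ee^{i\omega Z}$. We use the following conditions.
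\begin{description}
\item (C1) For some $\epsilon\in(0,1)$, $Z$ has a density $q(z)\le C\min\{e^{-\epsilon z},e^{(1+\epsilon)z}\}$. Also, $\phi'(\omega)\ne0$ for $\omega\ne0$.
\item (C2) For some $\beta\ge1$, as $|\omega|\to\infty$, $|\phi'(\omega)|\asymp|\omega|^{-\beta}$ and $\phi^{(m)}(\omega)=O(|\omega|^{-\beta})$ for each $m\ge2$.
\item (C3) For some $a,\gamma>0$, as $|\omega|\to\infty$, $|\phi^{(m)}(\omega)|\le\exp\{-(a+o(1))|\omega|^\gamma\}$ for each $m\ge1$, with equality for $m=1$.
\item (C4) For some $d>\pi/4$, $q$ extends analytically to the strip $|\mathrm{Im}\,z|\le d$. There $|q(z)|$ obeys the bound in (C1), with $\mathrm{Re}\,z$ in place of $z$.
\end{description}
We assume (C1) from now on, and define
\[
\Omega_s=s^{-1/(2\beta+1)}\ \text{ under (C2)},\qquad \Omega_s=\Big\{\frac{\ln(1/s)}{2a}\Big\}^{1/\gamma}\ \text{ under (C3)}.
\]
The letters $c,C$ denote positive constants that may depend on the law of $Z$ and on fixed kernels, but not on $n$, $p$ or the parameters. Throughout, $n$ is large. The function $j(z)=E(Z;Z>z)$ is nonnegative, has exponential tails, and satisfies
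\begin{equation}\label{j}
E\{Zf(Z)\}=\int jf',\qquad \int j=v,\qquad \hat j(\omega)=-\phi'(\omega)/\omega,
\end{equation}
for Lipschitz $f$.

The next lemma bounds the total gain available on an interval of values of $\ln\sigma$.

\begin{lem}\label{mass}
Let $\zeta$ be improved. The following hold uniformly in $\zeta$.

(a) For all $r\ge0$ and all $\theta_0$, $\int_{\theta_0-1}^{\theta_0+1}(|h|+B^2)\le Cs$.

(b) If $n,p\to\infty$, $\ln p=o(\sqrt n)$ and $r^2=1/(pn^2)$, then $\int_{-1}^1|h|\le(2v+o(1))s$.
\end{lem}

\begin{proof}
Let $w$ be an integrable Lipschitz weight with $0<w\le1$ and $|w'|\le Csw$. Put
\[
w_0(y)=Ew(y-Z),\qquad w_1(y)=E\{Zw(y-Z)\},\qquad B_w=\frac{(w_0/I)'-w_1}{w_0}.
\]
We have $w_0\asymp w$, $|w_0'|+|w_1|\le Csw$ and $|(1/I)'|\le4/n$, so $|B_w|\le Cs$. Since $ER_1(\theta+Z)\le4R_0$ for all $\theta$, the integral $\int w_0R_1$ is finite. Thus Lemma \ref{info} applies, and $\int w_0(B^2+B'^2)<\infty$. By \eqref{split},
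\[
D(\theta):=h(\theta)+E\{(\Sigma-2B'/I-B'^2/I-B^2)(\theta+Z)\}\ge\bar\Delta(\theta)\ge0.
\]
Set $D^*(\theta)=D(\theta)+E\{(B'^2/I+(B-B_w)^2)(\theta+Z)\}$. We have $\int wh=-2\int w_1B$, and integration by parts gives $-\int w_0B'/I=\int(w_0/I)'B$. The terms involving $B$ therefore cancel, and
\begin{equation}\label{identity}
\int wD^*=\int w_0(\Sigma+B_w^2).
\end{equation}

By \eqref{split}, $h\ge-6/n$. For $0<\delta\le1$ we have $2|B'|\le\delta B'^2+1/\delta$ and $B^2\le(1+\delta)(B-B_w)^2+2B_w^2/\delta$. Solving the definition of $D$ for $h$, we obtain
\begin{equation}\label{hD}
|h|\le(1+\delta)D^*+C/(\delta n).
\end{equation}

For (a), take $w(\theta)=e^{-s|\theta-\theta_0|}$. The right side of \eqref{identity} is at most $Cs$, and it bounds $\int w_0(B-B_w)^2$ as well as $\int wD^*$. Together with \eqref{hD} for $\delta=1$, this proves (a).

For (b), note that $\bar s\sim s$, $1/n=o(s)$ and $s\ln(np)\to0$. Take $w(\theta)=e^{-s\theta/v}$ for $\theta\ge0$, and $w(\theta)=e^{\theta/n}$ for $\theta<0$. When $y\le-2\ln(np)$ we have $I(y)\le(n+1)/2$, and so $\Sigma(y)\le C/n^2$. Hence
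\[
\int w_0\Sigma\le\bar s^2\{v/s+C\ln(np)\}+Cn^{-2}\int w=(v+o(1))s .
\]
By \eqref{j}, $w_1=-j*w'$. Also $w_0(y)\ge w(y-z)e^{-Cs(1+|z|)}$. Minkowski's inequality then gives
\[
\int\frac{w_1^2}{w_0}\le(v^2+o(1))\int\frac{w'^2}{w}=(v+o(1))s .
\]
Finally, $\int\{(w_0/I)'\}^2/w_0\le Cs^2/n+C/n^2=o(s)$, because $1/I$ is monotone with total variation at most $2/n$. So the right side of \eqref{identity} is at most $(2v+o(1))s$. Since $w\to1$ uniformly on $[-1,1]$, (b) follows from \eqref{hD}, with $\delta$ arbitrarily small.
\end{proof}

We shall need a smooth version of Fej\'er's kernel. Let $K_0\ge0$ be even, smooth, nonzero and supported in $[-\frac12,\frac12]$, and let $K=\hat K_0^2/(2\pi\int K_0^2)$. Then $K$ is an even probability density in the Schwartz class, $K\le K(0)$, and $\hat K$ is supported in $[-1,1]$. By the choice of $K_0$, the value $K(0)$ can be made arbitrarily close to $1/(2\pi)$. We write $K_\Omega(x)=\Omega K(\Omega x)$ for $\Omega\ge1$, and similarly for other kernels.

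\begin{thm}\label{lower}\textit{(all improved estimators)}
Assume (C1), and either (C2) or (C3).

(a) For all large $n$ and all $p\ge1$, $\Gamma_{n,p}\le Cs\Omega_s$.

(b) Under (C3), if $n,p\to\infty$ and $\ln p=o(\sqrt n)$, then $\Gamma_{n,p}\le(v/\pi+o(1))s\Omega_s$.
\end{thm}

\begin{proof}
It suffices to bound $\Delta(0,1)$ for an improved $\zeta$, so let $\mu_0=0$. Fix $\delta\in(0,1]$. Let $V$ be a real even kernel such that $\hat V$ is smooth, equals one on $[-1,1]$, and vanishes outside $[-1-\delta,1+\delta]$. With $q_1(z)=-2zq(z)$,
\[
(h-V_\Omega*h)(\theta)=\int(q_1-V_\Omega*q_1)(z)B(\theta+z)\,dz .
\]
By Lemma \ref{mass}(a), $\int B^2(\theta+z)(1+z^2)^{-1}dz\le Cs$. Since $\hat q_1=2i\phi'$, the Cauchy--Schwarz inequality and Plancherel's identity give, for $\Omega\ge1$,
\begin{equation}\label{high}
\|h-V_\Omega*h\|_\infty^2\le Cs\int_{|\omega|>\Omega}(|\phi'|^2+|\phi''|^2)\,d\omega .
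\end{equation}
Under (C2) take $\Omega=\Omega_s$; then the right side is at most $Cs^2\Omega_s^2$. Under (C3) take $\Omega=(1+\delta)\Omega_s$; then it is $o(s^2)$. Lemma \ref{mass}(a) also gives $|V_\Omega*h|\le Cs\Omega$. For $r=0$, \eqref{split} yields $\Delta(0,1)\le6s+h(0)$. This proves (a).

For (b) take $r^2=1/(pn^2)$. We first check that averaging over $\mu$ has little effect. Let $\psi=\zeta-\zeta_0$, so that $E\psi^2\le4R_0$ at every parameter point. Let $P$ and $\bar P$ be the laws of $(Z,S,T)$ at $\sigma=1$, for $\mu=0$ and for $\mu\sim N_p(0,r^2I_p)$. Given $Z$, their squared Hellinger distance is at most $\min(2,pr^4e^{-2Z})\le2\sqrt p\,r^2e^{-Z}$, by the Kullback--Leibler bound. By the Cauchy--Schwarz inequality,
\[
\Big|\int Z\psi\,(dP-d\bar P)\Big|^2\le16R_0\cdot2\sqrt p\,r^2E(Z^2e^{-Z})\le C/n^2 .
\]
Now $\Delta(0,1)\le6s-2\int Z\psi\,dP$ and $h(0)=-2\int Z\psi\,d\bar P$. Hence $\Delta(0,1)\le h(0)+Cs$.

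Since $h\ge-6s$, \eqref{high} shows that
\[
H(x)=\{(V_\Omega*h)(x)+7s\}\,K(\sqrt\Omega\,x)/K(0)
\]
is nonnegative, with $H(0)\ge h(0)$. By \eqref{high} and both parts of Lemma \ref{mass}, $\int H\le(2v+o(1))s$. Moreover, $H$ is a Schwartz function, and $\hat H(\omega)=0$ for $|\omega|\ge\Omega':=(1+\delta)\Omega+\sqrt\Omega$. Poisson's summation formula gives
\[
H(0)\le\sum_{m\in\mathbb Z}H(2\pi m/\Omega')=\frac{\Omega'}{2\pi}\int H\le(1+\delta)^2\Big(\frac v\pi+o(1)\Big)s\Omega_s .
\]
As $\delta$ is arbitrary, (b) follows.
\end{proof}

\section{Estimators attaining the bound}

The estimators of this section are biased downward, by an amount of order $s$, over a long range of values of $\|\mu\|^2/\sigma$. By \eqref{split}, gain is produced where this bias returns to zero. A deconvolution kernel concentrates the gain in an interval of $\ln\sigma$ of length about $1/\Omega_s$. To reach the constant in Theorem \ref{lower}(b), the bias must be nearly $-s$, and this is the role of Lemma \ref{runge} below.

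Let $Y=\ln\{S/(\sigma\rho(\tau))\}-c_n$ and $U=Z+Y$. Then $Y$ is independent of $(Z,T)$ and $EY=0$. Also $EY^2\le6/n$, $EY^4\to0$ and $Ee^{4|Y|}\le C$. The gain of $\zeta_0+\psi$ is
\begin{equation}\label{gain}
\Delta=-2E(U\psi)-E\psi^2 .
\end{equation}
We use three increasing functions of $W=\|T\|^2/S$:
\[
A=\ln(1+W)+c_n-c_{n+p},\qquad F=(e^A-1)/s,\qquad Q=\operatorname{arcsinh}(F/2).
\]
Put $\kappa=se^{c_{n+p}}\ge c$, $\lambda=\|\mu\|^2/(\kappa\sigma)$ and $\eta=\ln\lambda$. Given $Z$, the law of $(Y,W)$ depends only on $\ell=\lambda e^{-Z}$. We denote the conditional expectation by $E_\ell$. Finally, let $F^+=F+e^{-Y}\chi^2_2/\kappa$, with an independent $\chi^2_2$ variable, and let $Q^+=\operatorname{arcsinh}(F^+/2)$.

\begin{lem}\label{facts}
(a) $E_0(Y\mid W)=-A$, $E_0A=0$, $E_0A^2=s^2$ and $E_0A^4\le Cs^4$.

(b) If $f$ and $f'$ are bounded and continuous, then
\[
\frac d{d\ell}E_\ell\{f(F)\mid Y\}=e^{-Y}E_\ell\{f'(F^+)\mid Y\}.
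\]

(c) Let $\xi=Q-\ln\ell+Y$. Then $E_\ell\min(1,|\xi|)\le C\ell^{-1/2}$ and $E_\ell e^Q\le C(1+\ell)$. The variables $Q^+-(\ln\ell)_+$ are bounded in probability, uniformly in $\ell$, $n$ and $p$.

(d) Let $n,p\to\infty$. If $\ell\to\ell_0<\infty$, then $F$ and $F^+$ tend in law to $N(\ell_0,1)$. If $\ell=0$, then $F-A/s\to0$ in probability.
\end{lem}

\begin{proof}
At $\ell=0$, the variable $Y+A$ is a centred $\ln\chi^2_{n+p}$ variable independent of $W$. Thus, for $m\ge2$, the $m$th cumulant of $-A$ is $\Psi^{(m-1)}(n/2)-\Psi^{(m-1)}((n+p)/2)$. Since $|\Psi^{(m)}(x)|\le\frac12m!\,x^{2-m}|\Psi''(x)|$, its modulus is at most $\frac12m!\,(2/n)^{m-2}s^2$. This proves (a). It also gives $E_0e^{A}=1+O(s^2)$ and $E_0e^{2A}=1+O(s^2)$, whence $E_0F^2\le C$. If $n,p\to\infty$, then $ns\to\infty$, so $A/s$ is asymptotically standard normal at $\ell=0$.

For general $\ell$ we can write
\begin{equation}\label{F}
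F=F_0+e^{-Y}\big(\ell+2\sqrt{\ell/\kappa}\,N\big),
\end{equation}
where $F_0$ has the law of $F$ at $\ell=0$, and $N$ is standard normal and independent of $Y$. Since $\kappa\to\infty$ when $n,p\to\infty$, (d) follows.

Part (b) holds because the derivative of $P(\chi_p^2(u)>x)$ with respect to the noncentrality $u$ is the density of $\chi^2_{p+2}(u)$ at $x$.

By \eqref{F}, $\|F-\ell e^{-Y}\|_2\le C(1+\sqrt\ell)$. Also, $e^Q=F/2+(1+F^2/4)^{1/2}$ satisfies $|e^Q-y|\le|F-y|+1$ for every $y\ge0$. Hence $E_\ell e^Q\le C(1+\ell)$ and $E_\ell|e^\xi-1|\le C(1+\sqrt\ell)/\ell$. These give the first two claims of (c). The same bounds hold for $F^+$ and $Q^+$. The last claim follows, using the $L^2$ bound for bounded $\ell$ and the bound on $\xi$ for large $\ell$.
\end{proof}

Let $k(x)=1/(1+x^2)$. We shall use repeatedly that $k(x)k(y)/2\le k(x+y)\le2k(x)/k(y)$. Put $u(\lambda)=\min(1,\lambda)\,k(\eta_+)$. With $N$ standard normal and independent of $Z$, define
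\[
D_f(\lambda)=-E\{Zf(\lambda e^{-Z}+N)\}.
\]
The next lemma is an approximation result of Runge type, proved by the usual duality argument.

\begin{lem}\label{runge}
Assume (C1) and (C4). For every $\delta>0$ there is an $f\in C_c^\infty(\mathbb R)$ such that $\|f(N)-N\|_2<\delta$ and $D_f(\lambda)\ge-\delta u(\lambda)$ for all $\lambda>0$.
\end{lem}

\begin{proof}
For $f\in C_c^\infty$, the function $D_f/u$ extends continuously to $[0,\infty]$, by (C1). Its value at $\infty$ is zero. Its value at $0$ is $c_*Ef'(N)$, where $c_*=-E(Ze^{-Z})>0$.

Suppose that the lemma fails. Then the subspace $\{(f,D_f/u):f\in C_c^\infty\}$ of $L^2(N(0,1))\times C[0,\infty]$ misses the open convex set
\[
\{(f_1,f_2):\|f_1(N)-N\|_2<\delta,\ \min f_2>-\delta\}.
\]
By the Hahn--Banach theorem, some functional $\int f_2\,d\Pi-E\{f^*(N)f_1(N)\}$ vanishes on the subspace and is positive on this set. Here $f^*\in L^2(N(0,1))$ and $\Pi$ is a finite signed measure. The set is stable under adding nonnegative functions to $f_2$, so $\Pi\ge0$. It contains the pair $f_1(x)=x$, $f_2=0$, so
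\begin{equation}\label{neg}
E\{Nf^*(N)\}<0 .
\end{equation}

Apply the functional to smooth truncations of $f(x)=e^{-zx-z^2/2}$, $z>0$. Dominated convergence gives
\begin{equation}\label{entire}
\Phi(z):=E\{f^*(N)e^{-zN-z^2/2}\}=-c_*\Pi(\{0\})z+\int_{(0,\infty)}\frac{J(z\lambda)}{u(\lambda)}\,d\Pi(\lambda),
\end{equation}
where $J(z)=-\int yq(y)\exp(-ze^{-y})\,dy$. The function $\Phi$ is entire, and $|\Phi(z)|\le\|f^*(N)\|_2\,e^{|z|^2/2}$.

We may take $d<\pi/2$ in (C4). Moving the line of integration to $\mathrm{Im}\,y=\alpha$, $|\alpha|\le d$, continues $J$ analytically to $|\arg z|<\pi/2+d$. Fix $\vartheta\in(3\pi/4,\pi/2+d)$. For $|\arg z|\le\vartheta$ we can choose $\alpha$ so that $ze^{-y}$ stays in a fixed closed subsector of the right half-plane. There $|e^{-x}-1|\le|x|$ and $|e^{-x}|\le C|x|^{-\epsilon/2}$. Since $\int yq(y)\,dy=0$ on every such line,
\[
|J(z)|\le C\min(|z|,|z|^{-\epsilon/2}),\qquad|\arg z|\le\vartheta .
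\]
Thus \eqref{entire} persists in this sector. By dominated convergence, the integral in \eqref{entire} is $o(|z|)$ there as $|z|\to\infty$.

The entire function $\{\Phi(z)-\Phi(0)\}/z$ is therefore bounded outside a sector of opening less than $\pi/2$, and its order is at most two. By the Phragm\'en--Lindel\"of theorem it is bounded, hence constant. Letting $z\to+\infty$ gives $\Phi'(0)=-c_*\Pi(\{0\})\le0$. But $\Phi'(0)=-E\{Nf^*(N)\}$, which contradicts \eqref{neg}.
\end{proof}

\begin{thm}\label{attain}\textit{(attainment)}
Assume (C1), and either (C2) or (C3).

(a) For all large $n$ and all $p\ge1$, there is an improved estimator $\zeta_0+\psi(W)$ whose maximal gain is at least $cs\Omega_s$. Consequently $\Gamma_{n,p}\asymp s\Omega_s$.

(b) Under (C3) and (C4), if $n,p\to\infty$, there are improved estimators $\zeta_0+\psi(W)$ whose maximal gain is at least $(v/\pi-o(1))s\Omega_s$. If also $\ln p=o(\sqrt n)$, then $\Gamma_{n,p}\sim(v/\pi)s\Omega_s$.
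\end{thm}

\begin{proof}
The statements about $\Gamma_{n,p}$ follow from the others and Theorem \ref{lower}. Fix $K$, and then a small $\delta>0$. We make the following choices.
\begin{itemize}
\item For (a), let $f=0$ and $b=\delta^2$.
\item For (b), take $f$ from Lemma \ref{runge} with $\delta^2$ in place of $\delta$, and let $b=1-\sqrt\delta$.
\item Let $\Omega=\Omega_s$ under (C2), and $\Omega=(1-\delta)\Omega_s$ under (C3).
\end{itemize}
The constants $c,C$ below do not depend on $\delta$, whereas $C_f$ may. The terms $o(1)$ are uniform in $\lambda$, and for (a) also in $p$.

\emph{Step 1: the estimator.} Define $g_\Omega$ by $g_\Omega(+\infty)=0$ and
\[
\widehat{g_\Omega'}(\omega)=-v\omega\hat K(\omega/\Omega)/\phi'(\omega).
\]
By (C1) and $\phi''(0)=-v$, the right side is smooth, has compact support, and equals one at zero. So $g'_\Omega$ is a real Schwartz function and $g_\Omega(-\infty)=-1$. By \eqref{j},
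\begin{equation}\label{decon}
-E\{Zg_\Omega(x-Z)\}=vK_\Omega(x).
\end{equation}

Write $g_\Omega=g_1+\tilde g$. The Fourier transform of $\tilde g$ is $v\{\hat K(\omega/\Omega)-\hat K(\omega)\}/\{i\phi'(\omega)\}$, which is supported in $[-\Omega,\Omega]$. Let $M$ be the supremum of the moduli of this transform and its first twelve derivatives. By the quotient rule, $M\le C\Omega^\beta$ under (C2), and $M\le\exp\{(a+o(1))\Omega^\gamma\}$ under (C3). Fourier inversion and Plancherel's identity give
\begin{equation}\label{gbounds}
\begin{gathered}
s\,(1+|x|)^{12}\{|\tilde g(x)|+|\tilde g'(x)|\}\le CsM\Omega^2\le C,\\
b^2s\int\tilde g^2/k^2\le Cb^2sM^2\Omega\le C\delta^4 .
\end{gathered}
\end{equation}
Here we used $\beta\ge1$ under (C2), and $sM^2\Omega\to0$ under (C3).

Let $L=s^{-1/4}$ and $\Lambda(x)=\int_x^\infty k$. Our estimator is $\zeta_0+\psi$, where $\psi=\psi_1+\psi_2+\psi_3$ and
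\[
\psi_1=-\delta s\{\Lambda(Q)+\Lambda(Q-L)\},\qquad\psi_2=sf(F),\qquad\psi_3=bs\,g_\Omega(Q-L).
\]
Since $Q=\eta-U+\xi$, Lemma \ref{facts}(c) and (C1) give, for $\eta\ge0$,
\begin{equation}\label{tails}
E\{(1+|U|)\min(1,|\xi|)\}+P(Q<\eta/2)\le Ce^{-c\eta},\qquad\|\psi_2\|_2\le C_fse^{-c\eta}.
\end{equation}

\emph{Step 2: a positive margin.} As $\psi_1$ increases with $W$, it decreases with $Y$ for fixed $(Z,T)$. Hence $E(Y\psi_1)\le0$. Let $m(x)=E_{e^x}\psi_1$. By Lemma \ref{facts}(b) and (c),
\[
m'(x)=\delta se^xE_{e^x}\Big\{e^{-Y}\frac{k(Q^+)+k(Q^+-L)}{2\cosh Q^+}\Big\}\ge c\delta s\min(1,e^x)\{k(x_+)+k(x_+-L)\}.
\]
In $-E(Z\psi_1)=E[Z\{m(\eta)-m(\eta-Z)\}]$ the integrand is nonnegative. Restricting it to $|Z|\le C$ shows that $-E(Z\psi_1)$ obeys the same lower bound as $m'(\eta)$, with a smaller $c$.

For (b), put $e_n(\ell)=E_\ell f(F)-Ef(\ell+N)$. By Lemma \ref{facts}, $e_n$ and $e_n'$ tend to zero locally uniformly, and $|e_n(\ell)|\le C_f\min(1,\ell^{-1/2})$. So $|e_n(\ell)-e_n(0)|\le o(1)\ell$ and $|e_n(\ell)|\le o(1)\ell^{-\epsilon/2}$, uniformly in $\ell>0$. By (C1), it follows that
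\[
-E(Z\psi_2)=sD_f(\lambda)+o(s)u(\lambda)\ge-(\delta^2+o(1))su(\lambda).
\]
In both cases, for small $\delta$ and large $n$,
\begin{equation}\label{margin}
-2E\{Z(\psi_1+\psi_2)\}\ge c\delta s\min(1,\lambda)\{k(\eta_+)+k(\eta_+-L)\}.
\end{equation}

\emph{Step 3: the range $0\le\lambda\le e^{L/2}$.} By Lemma \ref{facts}(c), $P(Q>3L/4)\le Ce^{-L/4}$. The function $g_1+1$ decays rapidly at $-\infty$, and $L^{-12}=s^3$. Hence \eqref{gbounds} gives $\|\psi_3+bs\|_2\le Cs^3$. Put $\bar\psi=\psi_1+\psi_2-bs$ and $G(\ell)=-E_\ell(2Y\bar\psi+\bar\psi^2)$. Then \eqref{gain} becomes
\begin{equation}\label{small}
\Delta=-2E\{Z(\psi_1+\psi_2)\}+EG(\lambda e^{-Z})+O(s^3).
\end{equation}

By Lemma \ref{facts}(a), $G(0)=E_0(2A\bar\psi-\bar\psi^2)=s^2-E_0(\bar\psi-A)^2$. We claim that $G(0)/s^2$ is bounded below by a positive number.

For (a), $\bar\psi$ is an increasing function of $A$, with slope at least $c\delta$ on $|A|\le Cs$. The fourth moment bound gives $E_0(A^2;|A|\le Cs)\ge s^2/2$ for a suitable $C$. Since $E_0A=0$, we get $G(0)\ge(c\delta-C\delta^2)s^2$.

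For (b), Lemma \ref{facts}(a) and (d) give, at $\ell=0$,
\[
\|\bar\psi-A\|_2/s\le\delta^2+o(1)+2\pi\delta+1-\sqrt\delta .
\]
This stays below one for small $\delta$, and the claim is proved.

By Lemma \ref{facts}(b), $|G'|\le C_fs(n^{-1/2}+s)=o(s)$. So for $\lambda\le1$, \eqref{margin} and \eqref{small} give
\[
\Delta\ge G(0)+(c\delta-o(1))s\lambda-Cs^3>0 .
\]
For $0\le\eta\le L/2$ we use instead $E(Y\psi_1)\le0$, \eqref{tails} and $|\bar\psi|\le C_fs$. They give
\[
\Delta\ge c\delta sk(\eta)-C_fsn^{-1/2}e^{-c\eta}-C_fs^2 .
\]
This is positive, because $k(\eta)\ge c\sqrt s$ in this range.

\emph{Step 4: the range $\eta\ge L/2$.} Put $x=\eta-L$. Here $e^{-c\eta}=o(s)k(x)$, since $|x|\le\eta$ and $s\ge(2\eta)^{-4}$. By \eqref{tails}, the terms $E(Y\psi_2)$ and $E\psi_2^2$ are $o(s)k(x)$. By \eqref{gbounds}, $sg_\Omega$ and its derivative are bounded by $C$. Therefore, again by \eqref{tails}, we may replace $Q-L$ by $x-U$ in $E(U\psi_3)$ and $E\psi_3^2$, at a cost $o(s)k(x)$.

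Next,
\[
E\psi_1^2+s^2Eg_1^2(x-U)\le Cs^2L^2k(x)=o(s)k(x).
\]
For $\eta\le4L$ this holds because $L^2k(x)\ge c$. For $\eta>4L$ it follows from \eqref{tails}, the exponential tails of $U$, and $\Lambda(y)+|g_1(y)|\le C/y$ for $y>0$. Since $|g_1'|\le Ck$,
\[
E\{Yg_1(x-U)\}=E[Y\{g_1(x-Z-Y)-g_1(x-Z)\}]=o(1)k(x).
\]
The density of $U$ is at most $Ck^2$. So \eqref{gbounds} and $EY^2\le6s$ give
\[
E\{bs\tilde g(x-U)\}^2\le C\delta^4sk(x)^2,\qquad|E\{Ybs\tilde g(x-U)\}|\le C\delta^2sk(x).
\]

Insert these bounds in \eqref{gain}, together with \eqref{decon}, \eqref{margin}, $E(Y\psi_1)\le0$ and $\psi^2\le3\sum\psi_i^2$. The result is
\[
\Delta\ge2bvs\,EK_\Omega(x-Y)+(c\delta-C\delta^2-o(1))sk(x)\ge2bvs\,EK_\Omega(x-Y)\ge0 .
\]
With Step 3, this shows that the estimator is improved.

Finally, $\Omega\le s^{-1/3}$ for large $n$, so $E(\Omega Y)^2\le6s^{1/3}\to0$. At $\eta=L$ the gain is therefore at least $2bv(K(0)-o(1))s\Omega$. This proves (a). Letting $\delta\to0$ and $K(0)\to1/(2\pi)$ sufficiently slowly proves (b).
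\end{proof}

\begin{rem}\textbf{(where the gain occurs)}
Replacing $T$ by $T-\mu_1$, for a suitable $\mu_1$, moves the maximal gain to any prescribed parameter point. The peak is necessarily narrow. By \eqref{split} and Lemma \ref{mass}(a), for fixed $\mu$, a gain of order $s\Omega_s$ can occur only on a fraction $O(1/\Omega_s)$ of any unit interval of $\ln\sigma$. By convexity of the loss, the average of our estimator and a Brewster and Zidek-type estimator keeps at least half of the latter's gain at every point, and still has maximal gain of order $s\Omega_s$.
\end{rem}

\begin{exam}[\textbf{the multivariate $t$ distribution}]
Let $\rho(\tau)$ be proportional to $1/\tau$, with $\tau\sim\chi^2_\nu$, and put $\alpha=\nu/2$. Then $v=\Psi'(\alpha)$ and $q(z)=C\exp(-\alpha z-ce^{-z})$. So the density bounds in (C1) and (C4) hold for any $d<\pi/2$. Further,
\[
\phi(\omega)=e^{i\omega\Psi(\alpha)}\frac{\Gamma(\alpha-i\omega)}{\Gamma(\alpha)},\qquad\phi'(\omega)=i\{\Psi(\alpha)-\Psi(\alpha-i\omega)\}\phi(\omega).
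\]
The imaginary part of the expression in braces is $\sum_{m\ge0}\omega/\{(\alpha+m)^2+\omega^2\}$. It is nonzero for $\omega\ne0$ and tends to $\pm\pi/2$ as $\omega\to\pm\infty$. Stirling's formula now gives (C3) with $a=\pi/2$ and $\gamma=1$, so that $\Omega_s=\pi^{-1}\ln(1/s)$. This proves \eqref{exact}. For instance, for the multivariate Cauchy distribution,
\[
\Gamma_{n,n}\sim\frac{\ln n}{4\sqrt n}.
\]
For fixed $p$ and any $\nu$, $\Gamma_{n,p}\asymp(\ln n)/n$.
\end{exam}

\begin{exam}[\textbf{lognormal mixing}]
If $Z\sim N(0,v)$, then (C1), (C3) and (C4) hold, with $a=v/2$ and $\gamma=2$. Hence $\Gamma_{n,p}\sim\pi^{-1}s\sqrt{v\ln(1/s)}$ as $n,p\to\infty$ with $\ln p=o(\sqrt n)$.
\end{exam}

\begin{exam}[\textbf{the slash distribution and its relatives}]
Let $Z/\alpha+\beta$ have the standard gamma distribution with shape $\beta\ge1$, where $\alpha>0$. The case $\beta=1$, in which $\rho$ is proportional to a negative power of a uniform variable, gives the slash distribution. Here
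\[
\phi'(\omega)=-\alpha^2\beta\,\omega\,e^{-i\alpha\beta\omega}(1-i\alpha\omega)^{-\beta-1},
\]
so (C1) and (C2) hold, and $\Gamma_{n,p}\asymp s^{2\beta/(2\beta+1)}$. For the slash distribution with fixed $p$, the largest gain has order $n^{-2/3}$, against $O(n^{-1})$ for estimators obtained from the degenerate model. For $p\asymp n$, it has order $n^{-1/3}$, against $O(n^{-1/2})$.
\end{exam}

We have not determined the exact constant for fixed $p$, or under (C2). Discrete mixing distributions, such as that of the contaminated normal model, violate (C1), and for them we leave the order of $\Gamma_{n,p}$ open.

\end{document}
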